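# Convex Calibrated Surrogates for Jointly Trained Classifiers with Different Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when several classifiers that see different features, and share one loss, can be trained together by minimizing a convex surrogate. The loss is arbitrary on finite label and action sets, and the features may be nested according to any partial order. The best worst-case regret of a convex surrogate, of any dimension, is shown to equal the largest cost of requiring the classifiers to respect the symmetries of the distribution. A transport loss attains this value with a linear surrogate regret bound. The value is zero exactly when the loss satisfies a "midpoint convexity" condition, which is checked by a finite linear program. Decoding uses one shared random seed, and we show that this cannot be avoided in general. We then characterize the detection cascades that admit a calibrated convex surrogate, and prove that an uneven hinge loss is minimax optimal for cascades with unrestricted views.

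## 1 Introduction

Many prediction systems consist of several classifiers, or stages, each of which sees its own part of the data. Stage $i$ observes a view $X_i$ and takes an action $d_i(X_i)$. The system is judged by the risk
$$R(d)=E[\ell(Y,d_1(X_1),\dots,d_k(X_k))].$$
A detection cascade, for instance, declares a positive only if every stage passes the example (Viola and Jones, 2001). Sensor networks with a fixed fusion rule have the same form. One would like to train all stages at once, by replacing each $d_i$ with a score function $f_i$ and minimizing the risk $R_L(f)$ of a loss $L$ that is jointly convex in the scores.

For $k=1$ this is always possible. Bartlett et al. (2006) treat binary classification, and Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2019) give calibrated convex surrogates for every finite loss. For $k\ge2$ we study bounds of the form
$$\bar R(f)-R^*\le R_L(f)-R_L^*+\Delta, \tag{1}$$
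where $\bar R(f)$ is the risk of the classifiers decoded from $f$, and stars denote optimal risks. When $\Delta=0$, consistency for the surrogate implies consistency for $\ell$.

Earlier work with several stages concerns particular architectures or families of surrogates. Lefakis and Fleuret (2010) train cascades jointly with a nonconvex objective. Nguyen et al. (2009) identify losses under which a quantizer and a classifier can be learned together, but their objective is not jointly convex. Liu et al. (2026) give consistent losses for adaptive inference. For sequential treatment rules, Laha et al. (2021, 2025) prove that large families of smooth convex surrogates fail, and ask whether any convex surrogate can succeed. That question can be asked of every system of classifiers, and we know of no general answer. The NP-hardness of decentralized detection (Tsitsiklis and Athans, 1985) gives only conditional evidence, and only against efficiently computable surrogates.

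We answer the question for every finite loss and every pattern of nesting among the views. First, we identify the smallest $\Delta$ for which a convex surrogate satisfies (1), and show that no convex surrogate has a smaller worst-case limiting regret. Second, we give a finite criterion for $\Delta=0$.

The closest mathematical work is on valued constraint satisfaction. Without nesting, a finitely supported distribution is an instance of that problem, our transport risk is its basic linear programming relaxation, and midpoint convexity is the existence of a binary symmetric fractional polymorphism. Kolmogorov, Thapper and Živný (2015) prove that this condition characterizes exactness of the relaxation when there are no hard constraints. Thapper and Živný (2016) prove NP-hardness when it fails. Our Lemma 3 adapts the arity-raising argument of Kolmogorov et al., and our two uses of minimax duality follow that literature. Symmetry has also been used to limit message-passing and distributed algorithms (Ruozzi and Tatikonda, 2013; Barto and Butti, 2022).

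Nested views introduce hard constraints, for which the general criterion of Kolmogorov et al. involves operations of every arity. We show by induction over the stages that arity two still suffices. Our lower bound covers all convex surrogates, and our upper bound holds for all distributions and all score functions, with a decoding that does not depend on the distribution.

Section 2 proves the lower and upper bounds, and Section 3 gives the finite criterion. Section 4 works out the answer for binary stages and for cascades with label-dependent costs. Section 5 discusses what remains open. Three supporting lemmas are proved in the appendix.

## 2 Regret Bounds for Systems of Classifiers

Let $\mathcal Y,A_1,\dots,A_k$ be finite sets. Put $A=\prod_iA_i$ and $K=|A|$, and call one element of each $A_i$ zero. A loss is a function $\ell:\mathcal Y\times A\to[0,1]$, where the range is only a normalization. For a probability vector $\pi$ on $A$, write $\ell(y,\pi)=\sum_a\pi(a)\ell(y,a)$. For a set $D$ of stages, $A_D=\prod_{i\in D}A_i$, and $\pi_D$ is the marginal on $A_D$. All norms are $1$-norms.

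Fix a partial order $\preceq$ on the stages, and let $D_j=\{i:i\preceq j\}$. A distribution $P$ of $(X_1,\dots,X_k,Y)$ is *admissible* if $X_i$ is almost surely a measurable function of $X_j$ whenever $i\preceq j$. We write this function as $x\mapsto x|_i$. If distinct stages are incomparable, every distribution is admissible, and we say the views are *unrestricted*. The order is a *forest* if every $D_j$ is totally ordered. Unrestricted and fully nested views both give forests.

A *rule* is a tuple $d$ of measurable maps $d_i:\mathcal X_i\to A_i$, and $R^*=\inf_dR(d)$.

A *convex surrogate* is a Borel function
$$L:\mathcal Y\times\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}\to[0,\infty]$$
that is jointly convex in the scores $t=(t_1,\dots,t_k)$, with $\sum_yL(y,t)<\infty$ for some $t$. For measurable $f_i:\mathcal X_i\to\mathbb R^{n_i}$, let $R_L(f)=E[L(Y,f_1(X_1),\dots,f_k(X_k))]$ and $R_L^*=\inf_fR_L(f)$.

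A *link* consists of a random seed $\xi$, independent of the data, and jointly measurable maps $\Psi_j(\xi,(t_i)_{i\preceq j})\in A_j$. Thus each stage decodes the scores that it can compute from its own view. The seed is drawn once, after which $f$ defines an ordinary rule. We denote the risk of this rule, averaged over $\xi$, by $\bar R(f)$. A link is *deterministic* if it ignores $\xi$.

**Definition 1.** A surrogate is *calibrated*, with a given link, if $R_L(f_n)\to R_L^*$ implies $\bar R(f_n)\to R^*$ for every admissible $P$ and every sequence $f_n$.

### 2.1 The symmetry gap

Call $P$ *finite* if it is admissible, each $\mathcal X_i$ is finite, and each value of each view has positive probability. A *symmetry* of a finite $P$ is a tuple $\sigma$ of permutations $\sigma_i$ of $\mathcal X_i$ such that $(\sigma_1X_1,\dots,\sigma_kX_k,Y)$ has law $P$. Symmetries form a group. They preserve the support of $P$, so
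$$(\sigma_jx)|_i=\sigma_i(x|_i)\qquad\text{for } i\preceq j. \tag{2}$$
A rule is *invariant* if $d_i\circ\sigma_i=d_i$ for all $i$ and all symmetries $\sigma$. Let $R^{\rm sym}$ be the least risk of an invariant rule.

**Definition 2.** The *symmetry gap* of $(\ell,\preceq)$ is
$$\Delta=\sup_{P\text{ finite}}\big(R^{\rm sym}-R^*\big).$$

**Theorem 1.** *For every convex surrogate, every link and every finite $P$, there is a sequence $f_n$ with $R_L(f_n)\to R_L^*$ and $\bar R(f_n)\ge R^{\rm sym}$ for all $n$.*

*Proof.* Let $G$ be the symmetry group. Given $f$, set $\tilde f_i=|G|^{-1}\sum_{\sigma\in G}f_i\circ\sigma_i$. Each $f\circ\sigma$ has the same $L$-risk as $f$, so convexity gives $R_L(\tilde f)\le R_L(f)$. By (2), the rule decoded from $\tilde f$ is invariant for every seed. Apply this to a minimizing sequence. ∎

The proof also shows that if $R_L$ has a unique minimizer, that minimizer decodes to a rule of risk at least $R^{\rm sym}$.

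### 2.2 Transport losses

We now show that symmetry is the only obstruction. A *table* $\Gamma$ assigns an action $\Gamma_j(p)\in A_j$ to each stage $j$ and each rational probability vector $p$ on $A_{D_j}$. For a rational probability vector $\pi$ on $A$, write $\Gamma(\pi)=(\Gamma_j(\pi_{D_j}))_j$.

**Theorem 2.** *There is a random table such that, for all $y$ and all rational $\pi$,*
$$E[\ell(y,\Gamma(\pi))]\le\ell(y,\pi)+\Delta. \tag{3}$$

*Proof.* Fix $N$, and let $\mu$ be any distribution on the pairs $(y,\pi)$ for which $N\pi$ is integral. Draw $(Y,\pi)$ from $\mu$. List, in uniformly random order, the profiles $a^1,\dots,a^N\in A$ whose empirical distribution is $\pi$, and put
$$X_j=(a^1_{D_j},\dots,a^N_{D_j}).$$
This defines a finite $P$, and every permutation of the $N$ positions is a symmetry.

The rule that outputs $a^1$ has risk $E_\mu[\ell(Y,\pi)]$. Hence some invariant rule has risk at most $E_\mu[\ell(Y,\pi)]+\Delta$. Its $j$th action depends only on $\pi_{D_j}$, so it is given by a table.

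For this $N$ there are finitely many pairs $(y,\pi)$ and finitely many relevant table entries. By the minimax theorem, some random table satisfies (3) whenever $N\pi$ is integral.

Finally, the set of tables is a countable product of finite sets, and so is compact and metrizable. Take $N=n!$ and pass to a weakly convergent subsequence of the laws. Each instance of (3) involves only $k$ entries and holds for all large $n$, so it holds in the limit. ∎

For scores $t_j\in\mathbb R^{A_{D_j}}$, define the *transport loss* and its penalized version by
$$T(y,t)=\min\{\ell(y,\pi):\pi_{D_j}=t_j\text{ for all }j\},$$
$$T_\lambda(y,t)=\min_\pi\Big\{\ell(y,\pi)+\lambda\sum_j\|t_j-\pi_{D_j}\|\Big\}.$$
Here $\pi$ ranges over probability vectors on $A$, and $\min\emptyset=\infty$. Both losses are convex and polyhedral, and $T_\lambda$ is real-valued and Lipschitz. In parts 2 and 3 below, each stage has one additional score $s_j\in\mathbb R$, which sets the precision of the decoding.

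**Theorem 3.** *Each of the following surrogates has a link for which the stated bound holds for all admissible $P$ and all $f$.*

1. *For an integer $N\ge K^2$, the loss $L=T_{KN}$ satisfies*
$$\bar R(f)-R^*\le R_L(f)-R_L^*+\Delta+3K^2/N.$$
2. *Let $L=T(y,t)+3K^2/s_1$ if $s_1=\dots=s_k\ge K^2$, and $L=\infty$ otherwise. Then (1) holds.*
3. *If $\preceq$ is a forest and $\lambda$ is large enough, the real-valued loss $L=T_\lambda(y,t)+\lambda\sum_je^{-s_j}$ satisfies (1).*

*Proof.* In each case $R_L^*\le R^*$. Indeed, given a rule $d$, let the score $t_j$ at $x$ be the point mass at $(d_i(x|_i))_{i\preceq j}$. Almost surely these are the marginals of the point mass at $d(X)$. In parts 2 and 3, let all $s_j$ equal a constant that tends to infinity. It therefore suffices to bound $E_\xi[\ell(y,\Psi)]$ pointwise by $L$ plus the stated constant, and then to integrate.

To prove 1, let $\Gamma$ be the table of Theorem 2, and let $Q$ be the random quantizer of Lemma 1, independent of $\Gamma$. Put $\Psi_j=\Gamma_j(Q(t_j))$, using action zero if $Q(t_j)$ is not a probability vector. Fix any $\pi$. By Lemma 1, parts 2 and 3, we have $\Psi=\Gamma(Q(\pi))$ except with probability at most $KN\sum_j\|t_j-\pi_{D_j}\|$. By (3) and Lemma 1, part 1,
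$$E_\xi[\ell(y,\Psi)]\le\ell(y,\pi)+\Delta+\frac{3K^2}N+KN\sum_j\|t_j-\pi_{D_j}\|. \tag{4}$$
Now minimize over $\pi$.

To prove 2, let stage $j$ use the same link with $N=\max(K^2,\lceil s_j\rceil)$. Wherever $L$ is finite, all stages use the same $N\ge s_1$. Apply (4) to the $\pi$ that attains $T(y,t)$.

To prove 3, take $\rho$ and $\pi'$ from Lemma 2 and put $\Psi_j=\Gamma_j(\rho_{D_j})$. Then $\Psi=\Gamma(\pi')$, and (3) gives $E_\xi[\ell(y,\Psi)]\le\ell(y,\pi')+\Delta\le L+\Delta$. ∎

Define the *limiting regret* of a surrogate and link as the supremum of $\limsup_n\bar R(f_n)-R^*$ over admissible $P$ and sequences with $R_L(f_n)\to R_L^*$. Theorems 1 and 3 give the following.

**Corollary 1.** *The least limiting regret of a convex surrogate is $\Delta$. In particular, a calibrated convex surrogate exists if and only if $\Delta=0$. Among real-valued convex surrogates the infimum is also $\Delta$, and it is attained when $\preceq$ is a forest.*

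## 3 Midpoint Convexity

The definition of $\Delta$ ranges over infinitely many distributions and groups. This section replaces the condition $\Delta=0$ by a finite one.

A *merge* is a map $g:A\times A\to A$ such that $g(a,b)=g(b,a)$ and the coordinate $g_j(a,b)$ depends only on $(a_{D_j},b_{D_j})$.

**Definition 3.** The loss $\ell$ is *midpoint convex* for $\preceq$ if there is a random merge $g$ such that, for all $y$, $a$ and $b$,
$$E[\ell(y,g(a,b))]\le\tfrac12\ell(y,a)+\tfrac12\ell(y,b). \tag{5}$$

This is a finite system of linear inequalities in the law of $g$.

**Theorem 4.** *For any loss $\ell$ and any partial order $\preceq$, the following are equivalent:*

- *(a) Some convex surrogate is calibrated.*
- *(b) Some convex surrogate and link satisfy $\bar R(f)-R^*\le R_L(f)-R_L^*$ for all admissible $P$ and all $f$.*
- *(c) Every finite $P$ has an invariant optimal rule.*
- *(d) $\ell$ is midpoint convex for $\preceq$.*

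*If $\preceq$ is a forest, the surrogates in (a) and (b) may be required to be real-valued.*

*Proof.* Statement (c) says that $\Delta=0$. The equivalence of (a), (b) and (c), and the last sentence, therefore follow from Theorems 1 and 3.

Suppose (d) fails. By the minimax theorem there is a distribution of $(Y,a,b)$ such that every merge $g$ satisfies
$$E[\ell(Y,g(a,b))]>\tfrac12E[\ell(Y,a)+\ell(Y,b)].$$
Both sides are unchanged by exchanging $a$ and $b$, so we may take the distribution to be symmetric in $a$ and $b$. Let $X_j=(a_{D_j},b_{D_j})$. This gives a finite $P$ for which the exchange is a symmetry. The right side is the risk of the rule that outputs $a$. Every invariant rule extends to a merge, by taking action zero at pairs of probability zero, and so has larger risk. Thus (c) fails.

Now assume (d), and let $P$ be finite with symmetry group $G$. We may assume $|G|\ge2$. Number the stages so that $i\preceq j$ implies $i\le j$. We show by induction on $j$ that some optimal rule has its first $j$ components invariant. The case $j=0$ is trivial.

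Fix $j\ge1$. Call a tuple $e=(e_1,\dots,e_j)$ of maps $e_i:\mathcal X_i\to A_i$ a *prefix*, and let $\Phi(e)$ be the least risk of a rule that extends it. A merge acts on two rules, or two prefixes, by
$$g(d,d')_i(x)=g_i\big((d_r(x|_r))_{r\preceq i},\,(d'_r(x|_r))_{r\preceq i}\big).$$
For rules, $g(d,d')(X)=g(d(X),d'(X))$ almost surely. Applying (5) to best extensions of $e$ and $e'$ gives
$$E[\Phi(g(e,e'))]\le\tfrac12\Phi(e)+\tfrac12\Phi(e'). \tag{6}$$

Call prefixes $e^1,\dots,e^m$ *aligned* if their first $j-1$ components agree. An *$m$-operation* $h$ consists of maps
$$h_i:A_{D_i}\to A_i\quad(i<j),\qquad h_j:A_{D_j\setminus\{j\}}\times A_j^m\to A_j.$$
It turns $m$ aligned prefixes into one prefix. At $x\in\mathcal X_i$ with $i<j$, it applies $h_i$ to the common actions of the stages in $D_i$. At $x\in\mathcal X_j$, it applies $h_j$ to the common actions of the stages in $D_j\setminus\{j\}$ and to $e^1_j(x),\dots,e^m_j(x)$. The operation is *symmetric* if $h_j$ is symmetric in its last $m$ arguments. Lemma 3 deduces from (6) that, for every $m\ge2$, some random symmetric $m$-operation satisfies
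$$E[\Phi(h(e^1,\dots,e^m))]\le\frac1m\sum_{r=1}^m\Phi(e^r) \tag{7}$$
for all aligned prefixes.

Let $e$ be the prefix of an optimal rule whose first $j-1$ components are invariant. The prefixes $e\circ\sigma$, $\sigma\in G$, are aligned, and each has $\Phi=R^*$. By (7), some symmetric operation maps them to a prefix $\tilde e$ with $\Phi(\tilde e)=R^*$.

By (2), the first $j-1$ components of $\tilde e$ are invariant. The action $\tilde e_j(x)$ depends only on $(e_i(x|_i))_{i\prec j}$ and on the multiset $\{e_j(\sigma_jx):\sigma\in G\}$. Both are constant on orbits, so $\tilde e_j$ is invariant too. A best extension of $\tilde e$ completes the induction, and $j=k$ gives (c). ∎

## 4 Binary Stages and Cascades

Throughout this section $A_i=\{0,1\}$.

### 4.1 Unrestricted views

Say that *every action is needed* if, for each stage $i$ and action $b$, there is a label distribution $q_{i,b}$ under which all minimizers of $a\mapsto E[\ell(Y,a)]$ have $a_i=b$. A function on $\{0,1\}^k$ is *additive* if it is a sum of functions of single coordinates.

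Part 1 below parallels the Boolean classification of Cohen et al. (2006). Part 2 explains why links have a seed.

**Theorem 5.** *Assume the views are unrestricted and every action is needed.*

1. *A calibrated convex surrogate exists if and only if, after exchanging $0$ and $1$ at some stages, all the functions $\ell(y,\cdot)$ are submodular.*
2. *A real-valued convex surrogate that is calibrated with a deterministic link exists if and only if all the functions $\ell(y,\cdot)$ are additive.*

*Proof.* Let $u_{i,b}(v)$ be the least expected loss under $q_{i,b}$ among profiles with $a_i=v$. Then $u_{i,b}(b)<u_{i,b}(1-b)$. If $y$ and all coordinates except $a_i,a_j$ are fixed, $\ell$ is an affine function plus $Ja_ia_j$. Submodularity means that all these coefficients $J$ are nonpositive, and additivity means that they all vanish.

To prove 1, note that a submodular loss satisfies (5) when $g$ is the coordinatewise minimum or maximum, each with probability $\frac12$.

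Conversely, assume (5). If $a$ is optimal under $q_{i,b}$, then so is $g(a,a)$ almost surely. Hence $g_i(b,b)=b$. Let $\beta_i=g_i(0,1)$. Applying (5) to profiles that attain $u_{i,b}(0)$ and $u_{i,b}(1)$ gives
$$E[u_{i,b}(\beta_i)]\le\tfrac12u_{i,b}(0)+\tfrac12u_{i,b}(1),$$
so $\Pr(\beta_i=b)\ge\frac12$. This holds for both $b$, so $\beta_i$ is a fair bit.

Now apply (5) to the two diagonals of a face with coefficient $J$. The affine terms cancel, leaving $JE[\beta_i\beta_j]\le J/2$ and $JE[\beta_i\beta_j]\le0$. Thus $J<0$ forces $\beta_i=\beta_j$ almost surely, and $J>0$ forces $\beta_i\ne\beta_j$ almost surely. Choose a value of $\beta$ that has positive probability, and exchange $0$ and $1$ at the stages with $\beta_i=1$. Every $J$ becomes nonpositive.

To prove 2, first suppose $\ell(y,a)=c(y)+\sum_i\ell_i(y,a_i)$ with $\ell_i\ge0$. Use the link $a_i=1_{\{t_i>0\}}$ and the loss
$$\sum_i\big[\ell_i(y,0)(1-t_i)_++\ell_i(y,1)(1+t_i)_+\big].$$
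Both regrets separate over the stages. If the conditional costs of the two actions are $w_0$ and $w_1$, the least conditional hinge risk is $2\min(w_0,w_1)$, while a score that decodes to the worse action costs at least $w_0+w_1$. The surrogate regret therefore bounds the regret.

Conversely, suppose some face has $J\ne0$. After relabeling, $J<0$. Let $y$ be its label and $i,j$ its free coordinates. We build a finite $P$, up to normalization, as a sum of components. The first is a unit atom with label $y$ and all views equal to a symbol $o$. For each pair $(r,b)$ there is a further component of weight $w_{r,b}>0$. Its label has law $q_{r,b}$, it has $X_r=o$, and its other views take values used in no other component.

The least risk of a rule with $(d_r(o))_r=a$ is then
$$\ell(y,a)+\sum_{r,b}w_{r,b}\,u_{r,b}(a_r).$$
Up to a constant, the weights can make the sum equal to any linear function of $a$. Choose them so that the total is a constant plus $\frac{|J|}2\,1_{\{a_i\ne a_j\}}$ on the chosen face, and is larger off that face. The optimal values of $(d_i(o),d_j(o))$ are then exactly $(0,0)$ and $(1,1)$.

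Suppose a real-valued $L$ is calibrated with a deterministic link. There are finitely many rules, so for some $\delta>0$ every $f$ in
$$O=\{f:R_L(f)<R_L^*+\delta\}$$
decodes to an optimal rule. The set $O$ is open and convex. Any two of its points are therefore joined within $O$ by finitely many steps, each changing a single score $f_r(x)$. Such a step cannot change both $d_i(o)$ and $d_j(o)$, so it changes neither. Hence $d_i(o)$ has a constant value $b$ on $O$.

Increase $w_{i,1-b}$ by $\eta>0$. Every optimal rule now has $d_i(o)=1-b$. The surrogate risk becomes $R_L+\eta R'$, where $R'$ is finite and nonnegative. Choose $f_0$ with $R_L(f_0)<R_L^*+\delta/3$, and then $\eta$ with $\eta R'(f_0)<\delta/3$. Every $f$ within $\delta/3$ of the new optimum lies in $O$, and so has $d_i(o)=b$. This contradicts calibration. ∎

### 4.2 Cascades with evaluation costs

Let $\mathcal Y=\{-1,1\}$. The stages are evaluated in the order $1,\dots,k$, which need not be related to $\preceq$. Action $1$ passes the example and action $0$ rejects it. A miss costs $1-\alpha$ and a false alarm costs $\alpha$, where $\alpha\in(0,1)$. Reaching stage $i\ge2$ costs $c_i$. Thus
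$$\ell(y,a)=(1-\alpha)1_{\{y=1\}}(1-a_1\cdots a_k)+\alpha1_{\{y=-1\}}a_1\cdots a_k+\sum_{i=2}^kc_i\,a_1\cdots a_{i-1}. \tag{8}$$

**Theorem 6.** *Assume all $c_i>0$ and $\sum_ic_i<1-\alpha$. A calibrated convex surrogate for (8) exists if and only if every set $\{1,\dots,j\}$ has a $\preceq$-greatest element. It may then be taken real-valued.*

*Proof.* Suppose the condition holds. Call $j$ a *record* if it is greatest in $\{1,\dots,j\}$. The records form a chain, and every other stage lies below an earlier record. That record can reject whenever the other stage would, after which the other stage can always pass. This preserves the final decision and adds no evaluation cost. We may therefore keep only the records.

For a chain, each stage can compute all earlier actions. Backward induction, with ties broken toward action zero, gives an optimal rule for any finite $P$. The conditional expectations it uses are unchanged by symmetries, so the rule is invariant. A chain is a forest, and Theorem 4 gives a real-valued calibrated surrogate. (For a chain, $T$ is a version of the sequence form of von Stengel, 1996.)

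Conversely, let $j$ be the first index at which the condition fails, and let $m$ be greatest in $\{1,\dots,j-1\}$. Then $m$ and $j$ are incomparable. Define $(Z,Z',Y)$ as follows. With probability $1-\eta$, let $Z=Z'=*$ and $Y=1$. Otherwise let $Z$ be a fair bit, let $Y=1$ independently with probability $p$, and let $Z'=Z$ if $Y=1$ and $Z'=1-Z$ if $Y=-1$.

Stage $i$ sees $Z$ if $m\preceq i$, sees $Z'$ if $j\preceq i$, and sees nothing else. This distribution is admissible, and flipping both bits is a symmetry. Among the first $j$ stages, stage $m$ sees only $Z$, stage $j$ sees only $Z'$, and the others see nothing.

Since $\sum_ic_i<1-\alpha$, for small $\eta$ and any $p$ every optimal rule accepts on the event $Z=*$. We consider only such rules, in which stages that see nothing always pass. We compare their risks conditional on $Z\ne*$, omitting the common cost of reaching stage $m$. Put
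$$B_1=c_{m+1}+\dots+c_j,\qquad B_2=c_{j+1}+\dots+c_k.$$

An invariant rule treats all positives alike and all negatives alike. If it rejects the positives, it costs at least $p(1-\alpha)$. If it accepts them, the negatives also pass stage $j$, and the least possible cost is
$$B_1+pB_2+(1-p)B_3.$$
Here $B_3$ is the least further cost of a negative under an invariant rule that accepts the positives. It does not depend on $p$. It is positive, because $B_3\ge c_{j+1}$ if $j<k$ and $B_3=\alpha$ if $j=k$.

The first cost is the smaller at $p=0$ and the larger at $p=1$. Choose $p\in(0,1)$ at which both equal some value $v$. Modify the best accepting rule so that stage $m$ rejects $Z=1$ and stage $j$ rejects $Z'=1$. Its cost becomes
$$\tfrac12p(1-\alpha)+\tfrac12(B_1+pB_2)=v-\tfrac12(1-p)B_3<v.$$
No invariant rule is optimal, and Theorem 4 applies. ∎

### 4.3 An uneven hinge loss for cascades

Finally we compute $\Delta$ for the loss (8) with all $c_i=0$ and unrestricted views. Consider real scores and the loss
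$$L(y,t)=(1-\alpha)1_{\{y=1\}}\max_i(1-t_i)_++\alpha1_{\{y=-1\}}\Big(\frac1k\sum_it_i\Big)_+, \tag{9}$$
with the link $a_i=1_{\{t_i>\xi\}}$, where $\xi$ is uniform on $[0,1]$. Passing is encoded by the score $1$ and rejecting by $1-k$, so the two margins are uneven, as in the single-classifier losses of Scott (2010). The factor $k$ below arises as in threshold rounding for set cover (Hochbaum, 1982).

**Theorem 7.**

1. *For all $P$ and $f$, the loss (9) satisfies*
$$\bar R(f)\le\min\{kR^*,\alpha(1-\alpha)\}+R_L(f)-R_L^*.$$
2. *There is a finite $P$ with $R^*\le\alpha(1-\alpha)/k$ on which every convex surrogate, with every link, has a minimizing sequence with $\bar R(f_n)\ge\alpha(1-\alpha)$.*

*Consequently $\Delta=\alpha(1-\alpha)(1-1/k)$. The loss (9) attains both the least limiting regret and the least limiting ratio $\bar R/R^*$, which is $k$.*

*Proof.* The probability of acceptance is $\min_it_i$ clipped to $[0,1]$. It is at most $(\frac1k\sum_it_i)_+$, and its complement is at most $\max_i(1-t_i)_+$. Hence $\bar R(f)\le R_L(f)$.

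Encode any rule by the scores $1$ and $1-k$. Under (9), a miss costs $k(1-\alpha)$, a false alarm costs $\alpha$, and a correct decision costs nothing. So $R_L^*\le kR^*$. The constant scores $0$ and $1$ give
$$R_L^*\le\min\{(1-\alpha)P(Y=1),\ \alpha P(Y=-1)\}\le\alpha(1-\alpha).$$
This proves 1.

To prove 2, let $P(Y=1)=\alpha$, and let $Z$ be uniform modulo $k$ and independent of $Y$. Put $X_i=Z$ if $Y=1$ and $X_i=Z+i$ if $Y=-1$. Adding one to all views is a symmetry, so invariant rules are constant and have risk $\alpha(1-\alpha)$. If instead each stage rejects exactly the value $0$, every negative is rejected and a positive is rejected with probability $1/k$. Now apply Theorem 1.

The last statement follows from parts 1 and 2, Corollary 1, and the inequality $\min(kr,c)-r\le c(1-1/k)$ for $r,c\ge0$. ∎

## 5 Discussion

A single classifier with a finite loss can always be trained through a calibrated convex surrogate. Several classifiers can be trained in this way exactly when they never gain by breaking a symmetry of the distribution. The proof of Theorem 4 shows that it is enough to examine symmetries of order two. For cascades with evaluation costs, convex joint training requires each stage either to see everything seen before it, or to see nothing beyond what one earlier stage saw. With unrestricted views and no evaluation costs, a convex surrogate can return a cascade that is no better than a constant classifier, while the best cascade has $k$ times smaller risk.

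Two questions remain. When $\preceq$ is not a forest, we attain $\Delta$ exactly only with a surrogate that takes the value $\infty$, that is, with convex constraints. Real-valued surrogates come arbitrarily close, but we do not know whether one of them always attains it. Also, the general link is built from solutions of large linear programs, and the scores have dimension about $|A_{D_j}|$. It would be useful to find compact surrogates and explicit links, like (9), for other architectures.

## A Lemmas

**Lemma 1.** *Let $N\ge K^2$ be an integer. There is a jointly measurable random map $Q$, defined on every $\mathbb R^{A_D}$ and taking rational values in the same space, with the following properties.*

1. *For every probability vector $\pi$ on $A$, $Q(\pi)$ is a probability vector and $\|Q(\pi)-\pi\|\le3K^2/N$.*
2. *$Q(\pi)_D=Q(\pi_D)$.*
3. *$\Pr(Q(t)\ne Q(t'))\le KN\|t-t'\|$ for all $t,t'\in\mathbb R^{A_D}$.*

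*Proof.* Consider the functions $1_{\{a_I=b\}}$ on $A_D$, where $I\subseteq D$ and $b\in A_I$ has no zero coordinate. There are $|A_D|$ of them, including the constant function. Expanding $1_{\{a_i=0\}}=1-\sum_{b\ne0}1_{\{a_i=b\}}$ writes the indicator of any point as a sum of at most $K$ of them, with coefficients $\pm1$. They therefore form a basis. Call the integrals of the nonconstant ones against a vector its *moments*. A vector of total mass one is determined by its moments, which may be prescribed freely.

Let $\theta=K^2/N$, and let $\zeta$ be uniform on $[0,1)$. Given $t$, put $t^\circ=(1-\theta)t+\theta u$, where $u$ is the uniform probability vector on $A_D$. Let $Q(t)$ be the vector of mass one whose moments are $\lfloor Nz+\zeta\rfloor/N$, where $z$ runs over the moments of $t^\circ$.

Rounding changes each moment by at most $1/N$. Hence $Q(\pi)(a)$ is within $K/N$ of $\pi^\circ(a)$, and $\pi^\circ(a)\ge\theta/K=K/N$. So $Q(\pi)\ge0$ and $\|Q(\pi)-\pi\|\le K^2/N+2\theta$. This proves 1.

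Part 2 holds because marginalization preserves the uniform vector and the moments with $I\subseteq D$. For part 3, corresponding moments differ by at most $\|t-t'\|$, so they round differently with probability at most $N\|t-t'\|$. There are fewer than $K$ moments. ∎

The next proof uses the error bound of Hoffman (1952): for each matrix $M$ there is a constant $H$ such that, whenever $\{z\ge0:Mz=b\}$ is nonempty, every $z_0\ge0$ lies within $H\|Mz_0-b\|$ of it.

**Lemma 2.** *Let $\preceq$ be a forest and let $\lambda$ be large enough. There is a measurable map from the scores $(t,s)$ to rational probability vectors $\rho$ on $A$ with the following properties.*

1. *$\rho_{D_j}$ depends only on $(t_i,s_i)_{i\preceq j}$.*
2. *For every $y$ there is a rational probability vector $\pi'$ with $\pi'_{D_j}=\rho_{D_j}$ for all $j$ and*
$$\ell(y,\pi')\le T_\lambda(y,t)+\lambda\sum_je^{-s_j}.$$

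*Proof.* Let $C_j=D_j\setminus\{j\}$, and let $t_j^+$ be the positive part of $t_j$. For $c\in A_{C_j}$, let $\kappa_j(\cdot\mid c)$ be the probability vector proportional to $t_j^+(c,\cdot)$, or the uniform vector if this is zero. Let $\kappa_j'(\cdot\mid c)$ be the first rational probability vector, in a fixed enumeration, within $e^{-s_j}$ of $\kappa_j(\cdot\mid c)$. Put
$$\rho(a)=\prod_j\kappa'_j(a_j\mid a_{C_j}).$$
Its marginal on $D_j$ is the product over $i\preceq j$, which proves 1.

Let $\pi$ attain $T_\lambda(y,t)$. Since $t_j^+=(t_j^+)_{C_j}\kappa_j$, we have
$$\|\pi_{C_j}\kappa_j-\pi_{D_j}\|\le\|\pi_{C_j}-(t_j^+)_{C_j}\|+\|t_j^+-\pi_{D_j}\|\le2\|t_j-\pi_{D_j}\|.$$
Therefore
$$\|\rho_{D_j}-\pi_{D_j}\|\le\|\rho_{C_j}-\pi_{C_j}\|+e^{-s_j}+2\|t_j-\pi_{D_j}\|.$$
In a forest, $C_j$ is empty or equals $D_i$ for some $i\prec j$. By induction, each $\|\rho_{D_j}-\pi_{D_j}\|$ is at most $2S$, where
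$$S=\sum_i\big(\|t_i-\pi_{D_i}\|+e^{-s_i}\big).$$

The probability vectors with marginals $\rho_{D_1},\dots,\rho_{D_k}$ form a polytope that contains $\rho$. By Hoffman's bound it has a point within $2kHS$ of $\pi$, where $H$ depends only on $A$ and $\preceq$. Let $\pi'$ be a vertex that minimizes $\ell(y,\cdot)$. It is rational, and $\ell(y,\pi')\le\ell(y,\pi)+2kHS$. Any $\lambda\ge2kH$ gives 2. ∎

The last lemma adapts an argument of Kolmogorov et al. (2015) to aligned prefixes.

**Lemma 3.** *In the proof of Theorem 4, (6) implies that for every $m\ge2$ some random symmetric $m$-operation satisfies (7).*

*Proof.* For $m=2$, take $h_i(c)=g_i(c,c)$ for $i<j$, and $h_j(c;a,b)=g_j((c,a),(c,b))$.

Let $m\ge3$, and let $h$ be a random symmetric $(m-1)$-operation satisfying (7). For an aligned tuple $\mathbf e=(e^1,\dots,e^m)$, let $S_h\mathbf e$ be the tuple whose $r$th member is $h$ applied to all members except $e^r$. This tuple is again aligned. Apply $n$ independent copies of $S_h$ in succession, and denote the $r$th member of the result by $H_{n,r}(\mathbf e)$. Then $H_{n,r}$ is a random $m$-operation.

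Because $h$ is symmetric, permuting the $m$ actions at a single $x\in\mathcal X_j$ commutes with $S_h$. In particular, $H_{n,r}(\mathbf e)$ is unchanged by such a permutation if it fixes position $r$.

Put $F_{n,r}=E[\Phi(H_{n,r}(\mathbf e))]$, so that $F_{0,r}=\Phi(e^r)$. By (7) for $m-1$,
$$F_{n+1,r}=\frac1{m-1}\sum_{s\ne r}F_{n,s}-\delta_{n,r}\qquad\text{with }\delta_{n,r}\ge0.$$
The mean of $F_{n,r}$ over $r$ is nonnegative and decreases at step $n$ by the mean of $\delta_{n,r}$. Hence $\delta_{n,r}\to0$, and the mean converges to some $F(\mathbf e)\le\frac1m\sum_r\Phi(e^r)$. Moreover
$$|F_{n+1,r}-F_{n+1,s}|\le\frac{|F_{n,r}-F_{n,s}|}{m-1}+\delta_{n,r}+\delta_{n,s}.$$
Since $m-1\ge2$, these differences tend to zero. Thus $F_{n,r}\to F(\mathbf e)$ for every $r$.

Now exchange two of the $m$ actions at a single $x\in\mathcal X_j$. This fixes some position $r$, so it changes no $F_{n,r}$ for that $r$, and hence does not change $F$. Repeating such exchanges gives $F(\operatorname{sort}\mathbf e)=F(\mathbf e)$, where $\operatorname{sort}$ arranges the $m$ actions at every $x\in\mathcal X_j$ according to a fixed order on $A_j$.

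Each $H_{n,1}\circ\operatorname{sort}$ is a random symmetric $m$-operation. There are finitely many $m$-operations, so the laws converge along a subsequence. Under the limit law, the left side of (7) equals $F(\operatorname{sort}\mathbf e)=F(\mathbf e)$ for every aligned $\mathbf e$. This proves (7). ∎
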